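\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Polytope Propagation in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The explanations of an observation in a graphical model are the vertices of a Newton polytope, which Pachter and Sturmfels showed how to compute in polynomial time. We compute it in time $\tO(n+n^{d(d-1)/(d+1)})$ for every model of size $n$ with bounded treewidth and a fixed number of parameters, where $d$ is the dimension of the polytope. The exponent is optimal. For $d\ge 3$ it is smaller by one than that of methods which run one inference per vertex. For the CpG island model we show that the largest number of explanations is $\Theta(n^{3.2})$, improving the bound $O(n^{5.25})$, and we list them in time $\tO(n^{3.2})$. The same method lowers the cost of two-parameter sequence alignment from $O(n^{8/3})$ to $\tO(n^{50/21})$.
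\end{abstract}

\section{The Cost of Parametric Inference in Graphical Models}

Pachter and Sturmfels \cite{PS} introduced polytope propagation in order to solve an inference problem for all parameter values at once. We ask how fast this can be done, and reach three conclusions:

\medskip
\textbf{(a) The CpG island model has $\Theta(n^{16/5})$ explanations in the worst case.}

\textbf{(b) Inference at any parameters reduces to inference at a few reusable checkpoints.}

\textbf{(c) With checkpoints, polytope propagation runs in nearly optimal time.}
\medskip

An observation $\sigma$ in a graphical model with parameters $s_1,\ldots,s_p$ gives a polynomial
\[ f_\sigma \;=\; \sum_h \prod_\alpha \psi_\alpha(h). \]
Here $h$ runs over the assignments to the hidden variables. Each factor $\psi_\alpha$ depends on some of these variables, and its values are polynomials in the parameters with non-negative coefficients. We assume $f_\sigma\neq0$ and write $n$ for the total number of hidden variables and factors. We treat as constants the number $p$, the number of states of a variable, the degrees of the values of the factors, and the treewidth of the graph that joins two variables when they share a factor. Bounded treewidth is the usual condition for the sum-product algorithm to take linear time, and it holds for hidden Markov models (HMMs) and tree models. The symbol $\tO$ hides powers of $\log n$. All our algorithms are deterministic and exact.

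The Newton polytope $P=NP(f_\sigma)$ is the convex hull of the exponent vectors of $f_\sigma$. Two problems are attached to it, or to any lattice polytope $P$:
\begin{enumerate}
\item answering a \emph{query}: given a rational vector $w$ of logarithmic parameters, find a lattice point $x\in P$ that maximizes $w\cdot x$;
\item \emph{parametric inference}: list the vertices of $P$, and if desired all its faces.
\end{enumerate}
The Viterbi algorithm solves Problem 1. The vertices in Problem 2 are the \emph{explanations} of $\sigma$, where hidden assignments with the same monomial are not distinguished.

We measure the size of $P$ by the number $\Phi(P)$ of its \emph{flags}, the chains of faces $F_0\subset F_1\subset\cdots\subset F_e=P$ with $\dim F_i=i$. Extending Andrews' bound on vertices \cite{An}, B\'ar\'any and Larman \cite{BL} proved that a full-dimensional lattice polytope in $\R^e$ satisfies
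\begin{equation}\label{BL}
\Phi(P)=O\bigl(\vol(P)^{(e-1)/(e+1)}\bigr).
\end{equation}
(They call flags towers.) Projecting injectively onto suitable coordinates shows that a lattice polytope of dimension at most $d$ in $[0,N]^p$ has
\begin{equation}\label{box}
\Phi(P)=O(N^{\gamma_d}),\qquad\hbox{where }\ \gamma_d=\frac{d(d-1)}{d+1}.
\end{equation}

The polytope propagation theorem \cite[Theorem 4]{PS} solves Problem 2 in polynomial time. The best general bound we know comes from the incremental method of Dewey et al.\ \cite{De}, which calls the Viterbi algorithm once for each vertex and facet. Huggins and Yoshida \cite{HY} bound the number of calls by $O(n^{\gamma_d})$ and the remaining work by $O(n^{2\gamma_d})$. For two-parameter alignment, the bounds in \cite{PS,HY,BSS} likewise amount to one full alignment per vertex.

Claim (c), our main result, is that a full pass per vertex is unnecessary. Theorem \ref{main} solves Problem 2 in time $\tO(n\,\Phi(P)^{1-1/\gamma})$, where $\gamma=\max(1,\gamma_d)$. The table compares worst cases. The earlier running times count only the dynamic programming calls.

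\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
 & earlier & here & lower bound\\ \hline
Bounded treewidth, $d\ge3$: time & $O(n^{\gamma_d+1})$ & $\tO(n^{\gamma_d})$ & $\Omega(n^{\gamma_d})$\\
CpG islands: explanations & $O(n^{5.25})$ & $O(n^{3.2})$ & $\Omega(n^{3.2})$\\
CpG islands: time & $O(n^{6.25})$ & $\tO(n^{3.2})$ & $\Omega(n^{3.2})$\\
Two-parameter alignment: time & $O(n^{8/3})$ & $\tO(n^{50/21})$ & \\ \hline
\end{tabular}
\end{center}

Section 2 proves (a), and Section 3 proves (b) and (c). Section 4 treats alignment. Section 5 treats sampled parameters and models in which most parameters are held fixed.

\section{Counting Explanations in Hidden Markov Models}

Consider the HMM of length $n$ with hidden states $0,1$, an alphabet $\{1,\ldots,l\}$ with $l\ge2$, and all $4+2l$ parameters free:
\[ f_\sigma=\sum_{h\in\{0,1\}^n} t_{h_1\sigma_1}s_{h_1h_2}t_{h_2\sigma_2}\cdots s_{h_{n-1}h_n}t_{h_n\sigma_n}. \]
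An \emph{island} is a maximal run of $1$s in $h$. The case $l=4$ is the CpG island model, for which \cite[Theorem 1]{PS} gives $O(n^{5.25})$ explanations.

Let $P_{ij}(\sigma)$ be the convex hull of the exponent vectors of the paths with $h_1=i$ and $h_n=j$. The value $h_1$ equals the number of emissions from state $1$ minus the number of transitions into it. Similarly, $h_n$ is a linear function of the exponents. So the $P_{ij}(\sigma)$ are faces of $NP(f_\sigma)$, and they partition its vertices.

Let $x_a$ count the letters $a$ emitted from state $1$, and let $y$ count the transitions $0\to1$. Given $\sigma$, $i$ and $j$, every exponent is an affine function of $(x,y)$. We may thus view $P_{ij}(\sigma)$ as a lattice polytope in $[0,n]^{l+1}$. For $l=4$, the bound (\ref{box}) now gives $O(n^{10/3})$. The true order is smaller, because the coordinate $y$ has a special property.

\begin{prop}\label{slices}
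Let $P\subset[0,n]^{l+1}$ be a lattice polytope with last coordinate $y$. If every non-empty slice $P\cap\{y=k\}$ with $k\in\Z$ is a lattice polytope, then $\Phi(P)=O(n^{l^2/(l+1)})$.
\end{prop}

\begin{proof}
By (\ref{box}) we may assume $\dim P=l+1$. Let $[y_0,y_1]$ be the range of $y$ on $P$, and put $H=\lceil n^{l/(l+1)}\rceil$. We sort the flags by the level $k$ of their vertex.

The part of $P$ between two integer levels is a lattice polytope. Apply (\ref{BL}) to $P\cap\{y\le y_0+H+1\}$, which has the same tangent cone as $P$ at each vertex of level at most $y_0+H$. These vertices therefore carry $O((Hn^l)^{l/(l+2)})=O(n^{l^2/(l+1)})$ flags. The same holds for the levels $k\ge y_1-H$.

Now let $y_0+H<k<y_1-H$. Write $S_y$ for the slice at level $y$, and set
\[ R=P\cap\{k-1\le y\le k+1\},\qquad R'=\conv(S_{k-1}\cup S_{k+1}). \]
For a vertex $v$ of $P$ at level $k$, let $R_v\supseteq R'$ be the convex hull of the other vertices of $R$. As in \cite{BL}, we charge flags to lattice simplices. Triangulate the facets of $R_v$ visible from $v$, using their vertices, and join the pieces to $v$. The resulting lattice simplices have disjoint interiors lying in $R\setminus R_v$, so there are $O(\vol(R\setminus R_v))$ of them.

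Every ray from $v$ into $R$ meets $R_v$. Hence the tangent cone of $P$ at $v$ is the union of the tangent cones of these simplices. An $e$-dimensional pointed cone that is a union of $j$ simplicial cones has at most $e!\,j$ flags. This follows by induction, since each of its facets is a union of facets of those cones. So $v$ carries $O(\vol(R\setminus R_v))$ flags. By Carath\'eodory's theorem, a point lies in at most $l+2$ of the sets $R\setminus R_v$. Level $k$ therefore carries $O(\vol(R\setminus R'))$ flags.

Let $r(y)=\vol(S_y)^{1/l}\le n$, and let $\lambda$ be the affine function agreeing with $r$ at $k\pm1$. By the Brunn--Minkowski inequality, $r$ is concave and the slice of $R'$ at level $y$ has volume at least $\lambda(y)^l$. On $[k-1,k+1]$ the function $r-\lambda$ is concave and non-negative, so it is at most twice its value at $k$. Thus
\[ \vol(R\setminus R')\;\le\;2l\,n^{l-1}\bigl(2r(k)-r(k-1)-r(k+1)\bigr). \]
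With $a=y_0+H$ and $b=y_1-H$, the sum of the last factor over $a<k<b$ telescopes to $r(a+1)-r(a)+r(b-1)-r(b)$. By concavity this is at most $2n/H$. The middle levels thus carry $O(n^l/H)=O(n^{l^2/(l+1)})$ flags.
\end{proof}

For lower bounds we count the ways in which a hyperplane can split a grid. Counts of this kind are known; see \cite{EW} for hyperplanes through the origin. We prove the local version that we need.

\begin{prop}\label{cuts}
Let $l\ge2$ and $\tau\in\{0,1\}$. Let $B$ and $B^*$ be open boxes around points $v^0$ and $w^0$ of $\R^l$, where $w^0\cdot v^0=\tau$ and $w^0_l<0$. As $w$ ranges over $B^*$ minus any null set, the set
\[ \{v\in LB\cap\Z^l:\ w\cdot v>\tau L\} \]
takes $\Omega(L^{l(l-1+\tau)})$ different values, as $L\to\infty$.
\end{prop}

\begin{proof}
Write $v=(x,y)\in\Z^{l-1}\times\Z$. For $w$ near $w^0$ the inequality reads $y<\alpha\cdot x+\beta L$, where $\alpha=(w_1,\ldots,w_{l-1})/|w_l|$ and $\beta=-\tau/|w_l|$. The pairs $(\alpha,\beta)$ cover almost all of a small box $\Gamma$ of dimension $l-1+\tau$. After shrinking $\Gamma$, there is a cube $X\subset\R^{l-1}$, of side $4\eta$ say, over which the graphs of all the functions $\alpha\cdot x+\beta$ lie in a compact subset of $B$. For large $L$, our set then determines $\lceil\alpha\cdot x+\beta L\rceil$ at every lattice point $x\in LX$.

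Put $\epsilon=CL^{1-l}$. Call $\alpha$ \emph{good} if, for every axis-parallel cube $Y$ of side $\eta L$ and every closed interval $I$ of length $\epsilon$, the body $\{(x,y):x\in Y,\ \alpha\cdot x-y\in I\}$ contains a lattice point. The flatness theorem \cite[\S VII.8]{Ba} says that a convex body in $\R^l$ without lattice points has width at most $\omega=\omega(l)$ with respect to some non-zero integer functional. So if $\alpha$ is not good, some non-zero $(a,q)\in\Z^{l-1}\times\Z$ satisfies
\[ \eta L\,|a+q\alpha|_1+|q|\,\epsilon\le\omega. \]
For large $L$ this forces $q\ne0$. Each of the $O(1/\epsilon)$ possible $q$ accounts for a fraction $O(L^{1-l})$ of $\Gamma$. We fix $C$ so large that $\alpha$ is good on at least half of $\Gamma$.

Suppose that $\alpha$ is good and that $(\alpha',\beta')\in\Gamma$ gives the same set as $(\alpha,\beta)$. Let $\Delta(x)=(\alpha'-\alpha)\cdot x+(\beta'-\beta)L$. Consider the subcube of side $\eta L$ at a corner of $LX$ where $\Delta$ is largest. It contains a lattice point $x^+$ with $\alpha\cdot x^++\beta L\in\Z+[-\epsilon,0]$. The subcube at the opposite corner contains a lattice point $x^-$ with $\alpha\cdot x^-+\beta L\in\Z+[\epsilon,2\epsilon]$. Equality of the ceilings gives the outer inequalities in
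\[ -2\epsilon\;\le\;\Delta(x^-)\;\le\;\Delta(x^-)+2\eta L|\alpha'-\alpha|_1\;\le\;\Delta(x^+)\;\le\;\epsilon. \]
Hence $|\alpha'-\alpha|_1$, and then also $|\beta'-\beta|$, is $O(\epsilon/L)=O(L^{-l})$. A single set therefore accounts for measure $O(L^{-l(l-1+\tau)})$ in the good half of $\Gamma$.
\end{proof}

\begin{thm}\label{count}
In the two-state HMM on $l\ge2$ letters, each $P_{ij}(\sigma)$ has $O(n^{l^2/(l+1)})$ flags, and the largest number of explanations of a sequence of length $n$ is $\Theta(n^{l^2/(l+1)})$. For the CpG island model it is $\Theta(n^{16/5})$.
\end{thm}

\begin{proof}
Take an edge of $P_{ij}(\sigma)$ on which $y$ is not constant, and paths $h,h'$ that represent its ends. The positions where they differ form maximal intervals $I_1,\ldots,I_m$, which avoid $1$ and $n$. Flipping $h$ on $I_k$ changes $(x,y)$ by a vector $\delta_k$. Flipping $h'$ on $I_k$ changes it by $-\delta_k$, and $\sum_k\delta_k$ is the edge vector. A functional that is maximal exactly on the edge must vanish on each $\delta_k$. So the flipped paths lie on the edge, and each $\delta_k$ is parallel to it.

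Flipping an interval alters the number of changes of state by at most two. That number is $2y+i-j$, so $y$ moves by at most one. The edge thus has an integer direction vector with last coordinate $\pm1$, and it meets the integer levels in lattice points. Every vertex of a slice is a vertex of the polytope or lies on such an edge. Proposition \ref{slices} gives the upper bounds.

For the lower bound we use Proposition \ref{cuts} with $\tau=1$ and
\[ w^0=(1,\ldots,1,-1),\qquad v^0=\Bigl(\tfrac{3}{2(l-1)},\ldots,\tfrac{3}{2(l-1)},\tfrac12\Bigr). \]
For each $v\in LB\cap\Z^l$ form a word $G_v$ in three parts. The left part has $\lfloor v_a/2\rfloor$ copies of each letter $a<l$. The middle part has $v_l$ copies of the letter $l$. The right part has $\lceil v_a/2\rceil$ copies of each $a<l$. Let $\sigma$ consist of all the $G_v$, with a \emph{spacer} of $2L$ letters $l$ before, between and after them. Its length is $O(L^{l+1})$. We take $L$ of order $n^{1/(l+1)}$ and lengthen the last spacer to reach length $n$.

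Maximize $w\cdot x-Ly$ over $P_{00}(\sigma)$, for $w\in B^*$. Each island earns the $w$-weight of its letters minus $L$. If the boxes are small and $L$ is large, then $w$ has the signs of $w^0$, every left or right part weighs less than $L$, and every spacer weighs less than $-L$. A path can then be improved by trimming a letter $l$ from an end of an island, by cutting a whole spacer out of an island, or by erasing an island inside one left or right part. So each island of an optimal path runs from the left part to the right part of one $G_v$, and it is best extended to all of $G_v$. For generic $w$ the optimal path is therefore unique: its islands are the $G_v$ with $w\cdot v>L$. Proposition \ref{cuts} yields $\Omega(L^{l^2})=\Omega(n^{l^2/(l+1)})$ vertices.
\end{proof}

\section{Polytope Propagation with Checkpoints}

Polytope propagation replaces the products and sums of the sum-product algorithm by Minkowski sums and convex hulls of unions \cite{PS}. We keep this recursion, but we store each intermediate polytope as a table of answered queries. The next result says that a small table suffices.

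Its proof adapts two ideas from convex geometry. Arya, da Fonseca and Mount \cite{AFM} answer approximate membership queries by walking through Macbeath regions, which behave like balls in the Hilbert metric \cite{AM}. Vernicos and Walsh \cite{VW} show that flags govern the volume growth of that metric; see also \cite{FVW}. We work with analogous norms on parameter space, and we round to canonical lattices so that different walks ask the same questions.

\begin{prop}[Checkpoints]\label{check}
Let $P\subset[0,N]^p$ be a non-empty lattice polytope, with $N\ge2$. There is a set of $O(\Phi(P)\log^pN)$ vectors of $O(\log N)$ bits, called \emph{checkpoints}, with the following property. A procedure that knows only $p$ and $N$ answers any query $w$ by querying $O(\log N)$ checkpoints and returning one of their answers. Its own running time is polynomial in $\log N$ and the bit length of $w$.
\end{prop}

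\begin{proof}
We may assume that $N$ is a power of two. Given a rational $w$ and a positive integer $M$, the algorithm of Frank and Tardos \cite{FT} finds in polynomial time an integer vector $\bar w$ with $|\bar w|_\infty\le2^{4p^3}M^{p(p+2)}$ such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for all $z\in\Z^p$ with $|z|_1<M$. Take $M=pN+1$ and replace $w$ by $2\bar w$. The correct answers are unchanged, and now $w\in2\Z^p$ and $|w|_1\le W$, where $W=N^{O(1)}$.

\smallskip\emph{Step 1: local norms.}
Let $\hat P=P+[0,N]^p$ and $g(b)=\max_{x\in\hat P}b\cdot x$. One query to $P$ evaluates $g$. For $b\in\R^p$ define a function on $\hat P$ and a norm on $\R^p$ by
\[ a_b(x)=1+g(b)-b\cdot x,\qquad \|u\|_b=\max_{x,y\in\hat P}\ \frac{u\cdot(x-y)}{a_b(x)+a_b(y)}. \]
They have four properties:
\begin{enumerate}
\item[(i)] $\|u\|_b\le1$ if and only if $g(b+u)+g(b-u)\le2g(b)+2$.
\item[(ii)] $N|u|_1/(2+4N|b|_1)\le\|u\|_b\le N|u|_1$.
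\item[(iii)] $\frac12\|u\|_b\le\|u\|_{2b}\le\|u\|_b$.
\item[(iv)] If $\|c-b\|_b\le\frac14$ then $\frac12a_b\le a_c\le\frac32a_b$. In particular $\|\cdot\|_b$ and $\|\cdot\|_c$ agree within a factor $2$.
\end{enumerate}
Clearing the denominator gives (i). For (ii), use $1\le a_b\le1+2N|b|_1$ and note that the width of $\hat P$ with respect to $u$ lies between $N|u|_1$ and $2N|u|_1$. For (iii), use $a_b\le a_{2b}\le2a_b$. For (iv), write
\[ a_c(x)=\max_{z\in\hat P}\bigl(1+a_b(x)-a_b(z)+(c-b)\cdot(z-x)\bigr). \]
The last term has absolute value at most $(a_b(x)+a_b(z))/4$. Since $a_b(z)\ge1$, we get $a_c(x)\le\frac54a_b(x)+\frac14$. Choosing $z$ with $a_b(z)=1$ gives $a_c(x)\ge\frac34a_b(x)-\frac14$. As $a_b(x)\ge1$, this proves (iv).

\smallskip\emph{Step 2: a small cover.}
We find $O(\Phi(P)\log^pN)$ \emph{centers} $b$ such that every $c$ with $|c|_1\le W$ satisfies $\|c-b\|_b\le\frac14$ for some center. They are used only in the analysis.

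Modulo its lineality space, the normal fan of $P$ has a barycentric subdivision into $\Phi(P)$ simplicial cones. Intersect their preimages with the orthants and triangulate the pieces, each of which has at most $2p$ facets. This covers $\R^p$ by $O(\Phi(P))$ simplicial cones on which $g$ is linear.

Let $r_1,\ldots,r_p$ generate one such cone, scaled so that $\hat P$ has width $1$ with respect to each. Then $\delta_i(y)=g(r_i)-r_i\cdot y$ has range $[0,1]$ on $\hat P$. For $b=\sum t_ir_i$ with $t_i\ge0$, and for $x,y\in\hat P$,
\[ a_b(y)=1+\sum_jt_j\delta_j(y)\;\ge\;(1+t_i)\,\delta_i(y)\;\ge\;(1+t_i)\,r_i\cdot(x-y). \]
Hence $\|r_i\|_b\le1/(1+t_i)$, and also $1+t_i\le\max a_b$. If $c=\sum t'_ir_i$ lies in the cone and $|c|_1\le W$, it follows that $1\le1+t_i'\le1+2NW$. Round each $1+t'_i$ down to a power $1+t_i$ of $1+1/(4p)$. Then $\|c-b\|_b\le\sum(t_i'-t_i)/(1+t_i)\le\frac14$, and there are $O(\log^pN)$ possible $b$ in this cone.

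\smallskip\emph{Step 3: frames.}
A \emph{frame} is a matrix $A=DU$, where $D$ is diagonal with entries in $\{2^k:k\in\Z\}$ and $U$ is an upper unitriangular integer matrix. Note that $A\Z^p=D\Z^p$. The frame is \emph{$\kappa$-adapted} to a norm if
\[ |z|_1/\kappa\le\|Az\|\le\kappa|z|_1\qquad\hbox{for all }z\in\R^p. \]
Suppose that the unit ball of a norm is the convex hull of a given finite set $Z$ of rational vectors. We compute a $\kappa_0$-adapted frame, where $\kappa_0\ge1$ depends only on $p$.

Choose a matrix $T$ with columns in $Z$ and largest $|\det T|$. Cramer's rule gives $|z|_\infty\le\|Tz\|\le|z|_1$. Make $T$ upper triangular by column elimination, working up from the last row and always pivoting on a largest available entry of the row. All multipliers then have absolute value at most $1$. Rescale the columns by factors of absolute value in $[1,2)$ so that the diagonal consists of powers of two. The result is $DV$ with $V$ unitriangular. Subtracting integer multiples of lower rows from higher rows gives $V=UV'$, where $V'$ is unitriangular with entries in $[-1,1]$. Thus $DU=TG$, where $G$ and $G^{-1}$ are bounded in terms of $p$. So $DU$ is the required frame.

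\smallskip\emph{Step 4: the procedure.}
Let $\kappa=8\kappa_0$, and fix a power of two $\rho\le1/(4p\kappa)$. Put $J=\lceil\log_2(2NW)\rceil$ and $w_j=2^{j-J}w$. For $j=0,\ldots,J$, round $j$ begins with a frame $A$ that is $\kappa$-adapted to $\|\cdot\|_{w_j}$. By (ii), the identity matrix divided by $N$ serves for $j=0$.

Consider the lattice $\Lambda=\rho A\Z^p$. Its cells, the translates of $\rho A[0,1]^p$, have diameter at most $\frac14$ in $\|\cdot\|_{w_j}$. Let $c\in\Lambda$ be a corner of the cell containing $w_j$. By (iv), $A$ is $2\kappa$-adapted to $\|\cdot\|_c$, and the cells have diameter at most $\frac12$ in this norm. Query the $O(1)$ points
\begin{equation}\label{asked}
c+\rho Az\qquad(z\in\Z^p,\ |z|_1\le2\kappa/\rho).
\end{equation}
By (i), the answers determine $Z=\{u\in\Lambda:\|u\|_c\le1\}$. Any cell meeting the ball $\|u\|_c\le\frac12$ has all its corners in $Z$. So the norm with unit ball $\conv Z$ is within a factor $2$ of $\|\cdot\|_c$. By (iv) and (iii) it is within a factor $8$ of $\|\cdot\|_{2w_j}$. Step 3 now supplies the frame for the next round.

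In round $J$, return the answer $x$ received for $c$. To see that it is correct, let $\hat x$ be the sum of $x$ and a corner of $[0,N]^p$ maximizing $c$. Then $a_c(\hat x)=1$, so $a_w(\hat x)\le2$ by (iv). But $a_w(\hat x)$ is a positive odd integer, because $w\in2\Z^p$. Hence $\hat x$ maximizes $w$ on $\hat P$, and $x$ maximizes $w$ on $P$.

By (ii), the entries of $A$ and $A^{-1}$ are at most $N^{O(1)}$ in absolute value in every round. Since $A$ is triangular, the same holds for $D$ and $D^{-1}$. So all frames and all points (\ref{asked}) have $O(\log N)$ bits.

\smallskip\emph{Step 5: counting checkpoints.}
The checkpoints are the points (\ref{asked}), taken over all rounds and all inputs $w$. Assign each round to a center $b$ with $\|w_j-b\|_b\le\frac14$. By (iv), its frame is $2\kappa$-adapted to $\|\cdot\|_b$, and its points (\ref{asked}) lie within distance $O(1)$ of $b$ in that norm.

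If $A=DU$ and $A'=D'U'$ are both $2\kappa$-adapted to $\|\cdot\|_b$, then $A^{-1}A'$ and its inverse have entries bounded by $4\kappa^2$. The diagonal of $A^{-1}A'$ is that of $D^{-1}D'$. Hence only $O(1)$ lattices $\Lambda=\rho D\Z^p$ occur for a given $b$. Distinct points of such a lattice are at distance at least $\rho/(2\kappa)$, so only $O(1)$ of them lie within distance $O(1)$ of $b$. Each center thus accounts for $O(1)$ checkpoints.
\end{proof}

To pass from queries to the polytope itself we use gift wrapping \cite{CK}. We include the details because the work between queries must be small.

\begin{prop}\label{wrap}
All flags of a lattice polytope $P\subset[0,N]^p$, with faces named by their affine hulls, can be listed using $O(\Phi(P)\log N)$ queries of $O(\log N)$ bits and $\Phi(P)\log^{O(1)}N$ further time.
\end{prop}

\begin{proof}
All affine functions below have rational coefficients of $O(\log N)$ bits. Boundedly many of them can be optimized lexicographically by one query, using rapidly decreasing weights. So we can query any face $F$ defined by successive minimizations. We can also find its affine hull with $O(1)$ queries, by repeatedly maximizing and minimizing the equations of the affine span of the points found so far.

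Suppose that $\beta\ge0$ on $F$, that $\beta$ is not identically zero there, and that $\alpha\ge0$ on $F\cap\{\beta=0\}$. The largest $\theta^*$ with $\alpha-\theta^*\beta\ge0$ on $F$ is a value of $\alpha/\beta$ at a vertex. The values of $\alpha/\beta$ at lattice points of $F$ have size at most $N^{O(1)}$, and distinct ones differ by at least $N^{-O(1)}$. Bisection with $O(\log N)$ queries therefore finds a $\theta$ above $\theta^*$ and below any larger value. Minimizing $\alpha-\theta\beta$ on $F$ then yields a lattice point $y$ with $\beta(y)>0$ and $\alpha(y)=\theta^*\beta(y)$. Call this a \emph{rotation}.

To find a facet of $F$, start with a non-empty proper face $G=F\cap\{\beta=0\}$. If $G$ is not a facet, choose $\alpha$ vanishing on $G$ and not proportional to $\beta$ on $F$, and replace $\beta$ by $\alpha-\theta^*\beta$. This gives a proper face of larger dimension. In this way $O(1)$ rotations produce a first flag.

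Represent a flag by lattice points $x_0\in F_0$ and $x_i\in F_i\setminus F_{i-1}$, and let $\lambda_0,\ldots,\lambda_e$ be the corresponding barycentric coordinates. Then $F_{i-1}$ is the part of $F_i$ where $\lambda_i$ takes its minimum $0$. For each $i<e$ exactly one other flag differs from ours only in $F_i$. If $i=0$, let $y$ maximize $\lambda_1$ on $F_1$. If $i>0$, get $y$ from a rotation in $F_{i+1}$ with $\alpha=\lambda_i$ and $\beta=\lambda_{i+1}$; the face this cuts out contains $F_{i-1}$ and $y$ but not $x_i$. In both cases, replacing $(x_i,x_{i+1})$ by $(y,x_i)$ represents the other flag. These moves connect all flags of a polytope. We search them breadth first, keeping the reduced echelon equations of the visited flags in a balanced search tree.
\end{proof}

\begin{defn}
Let $\gamma\ge1$ and $N=n^{O(1)}$. A \emph{balanced recursion of exponent $\gamma$} is a rooted binary tree with $O(n)$ nodes and depth $O(\log n)$, in which each node $t$ carries $O(1)$ non-empty lattice polytopes in $[0,N]^p$. Each of these is built from given lattice points and the polytopes at the children of $t$ by $O(1)$ Minkowski sums and convex hulls of unions. Each has $O(n_t^\gamma)$ flags, where $n_t$ is the number of nodes in the subtree of $t$.
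\end{defn}

\begin{prop}\label{many}
In a balanced recursion of exponent $\gamma$, any adaptively chosen sequence of $Q$ queries of $O(\log n)$ bits to the polytopes at the root can be answered in total time $\tO(Q+nQ^{1-1/\gamma})$.
\end{prop}

\begin{proof}
A query to a Minkowski sum is answered by adding the answers for the summands. A query to the convex hull of a union is answered by taking the best of the answers for its parts. Such a \emph{direct evaluation} makes $O(1)$ queries to the children.

Suppose first that $Q$ is known, and let $m=Q^{1/\gamma}$. Call $t$ \emph{small} if $n_t\le m$, and \emph{large} otherwise. Each polytope at a small node has a table, initially empty and stored as a search tree. Queries to it are answered by Proposition \ref{check}. When that procedure needs a checkpoint, we look it up. If it is absent, we evaluate it directly and store the answer. Checkpoints have $O(\log n)$ bits whatever the incoming query was, so bit lengths do not grow with depth. For each query to the root, the polytopes at large nodes are evaluated directly, once each, from the bottom up.

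Subtrees at equal depth are disjoint. So there are $O((n/m)\log n)$ large nodes, and
\[ \sum_{t\ \rm small}n_t^\gamma\;\le\;m^{\gamma-1}\sum_tn_t\;=\;O(nm^{\gamma-1}\log n). \]
No checkpoint is evaluated twice, so the small nodes perform $\tO(nm^{\gamma-1})$ direct evaluations in all. The large nodes perform $\tO(Qn/m)$. Each query costs $\tO(1)$ apart from the direct evaluations it causes. The total is $\tO(Q+nm^{\gamma-1}+Qn/m)$, as claimed. If $Q$ is unknown, we guess it, and double the guess and empty the tables whenever it is exceeded.
\end{proof}

We can now prove the main theorem.

\begin{thm}[Polytope propagation in nearly optimal time]\label{main}
Consider a graphical model of size $n$ as in Section 1. Suppose that $NP(f_\sigma)$ has dimension at most $d$ and has $\Phi$ flags, and let $\gamma=\max\bigl(1,\frac{d(d-1)}{d+1}\bigr)$. Then the vertices and the face lattice of $NP(f_\sigma)$ can be computed in time
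\[ \tO\bigl(n\,\Phi^{1-1/\gamma}\bigr),\qquad\hbox{which is always}\quad\tO(n^\gamma). \]
The exponent $\gamma$ is optimal for every $d$, even for HMMs with three hidden states and even if only the vertices are wanted.
\end{thm}

\begin{proof}
Add to the graph of the model one vertex for each factor, joined to the variables of that factor. This raises the treewidth by at most one. A graph of bounded treewidth with $n$ vertices has a binary tree decomposition of bounded width with $O(n)$ nodes and depth $O(\log n)$, which can be found in linear time \cite{Bo,BH}. Add a root with an empty bag. Assign each factor to a bag containing both its vertex and its variables. Each bag receives $O(1)$ factors.

Let $h$ assign states to the variables in the bag of $t$. Let $f_{t,h}$ be the product of the factors in the subtree of $t$, summed over all extensions of $h$ to the variables in that subtree. If $\psi_t$ is the product of the factors at $t$, then
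\[ f_{t,h}=\psi_t(h)\prod_{t'\ {\rm child\ of}\ t}\ \ \sum_{h'\ {\rm compatible\ with}\ h}f_{t',h'}. \]
Two Boolean passes through the tree find the pairs $(t,h)$ that extend to a non-zero term of $f_\sigma$. We keep only these, which removes only zero terms from their formulas. Since no cancellation occurs, the formulas express the Newton polytopes by Minkowski sums and convex hulls of unions.

Each remaining $NP(f_{t,h})$ lies in $[0,O(n_t)]^p$. It has a translate inside $NP(f_\sigma)$, so its dimension is at most $d$. By (\ref{box}) we have a balanced recursion of exponent $\gamma$. Run Proposition \ref{wrap}, and answer its $\tO(\Phi)$ queries by Proposition \ref{many}. This takes time $\tO(\Phi+n\Phi^{1-1/\gamma})$. Both upper bounds follow, because $\Phi=O(n^\gamma)$.

For $d\le2$ we have $\gamma=1$, and the input must be read. For $d\ge3$ take an HMM on the letters $1,\ldots,d,\#$. Its first state emits each $a\le d$ with weight $s_a$. Its second emits each $a\le d$ with weight $1$. Its third emits only $\#$, with weight $1$. Transitions between the first and second states have weight $0$, and all others have weight $1$. Let $B$ be a small box around $(1,\ldots,1)$. For each $v\in LB\cap\Z^d$ write a word with $v_a$ copies of each letter $a$, and separate these words by $\#$. The length is $O(L^{d+1})$, and $f_\sigma=\prod_v(1+s^v)$. A generic $w$ has a unique optimal path, which selects the $v$ with $w\cdot v>0$. Proposition \ref{cuts} with $\tau=0$ and $w^0=(1,\ldots,1,1-d)$ gives $\Omega(L^{d(d-1)})=\Omega(n^\gamma)$ vertices.
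\end{proof}

The CpG island polytope has dimension up to $7$, so Theorem \ref{main} alone gives $\tO(n^{5.25})$. Section 2 gives the right exponent.

\begin{thm}
In the two-state HMM on $l\ge2$ letters, the vertices of $NP(f_\sigma)$ can be listed in time $\tO(n^{l^2/(l+1)})$, and this exponent is optimal. For CpG islands the time is $\tO(n^{16/5})$.
\end{thm}

\begin{proof}
Halve the sequence recursively. If $\sigma=\sigma'\sigma''$ and $e_{ab}$ is the exponent vector of $s_{ab}$, then
\[ P_{ij}(\sigma)=\conv\bigcup_{a,b}\bigl(P_{ia}(\sigma')+e_{ab}+P_{bj}(\sigma'')\bigr), \]
where empty polytopes are omitted. By Theorem \ref{count} this is a balanced recursion of exponent $l^2/(l+1)$. Apply Propositions \ref{wrap} and \ref{many} to each $P_{ij}(\sigma)$. The lower bound in Theorem \ref{count} shows optimality.
\end{proof}

\section{Faster Parametric Sequence Alignment}

An alignment of two sequences of length at most $n$ is a path across a grid, with steps to the right, downward and diagonally. We consider linear gap costs, so that each edge of the grid carries a monomial of bounded degree and $f_\sigma$ is the sum of the products along paths. This is the pair HMM with all transition weights equal to $1$. It includes the two-parameter scheme of \cite[\S4]{PS}, whose Newton polytope is a polygon. That polygon has $K=O(n^{2/3})$ vertices \cite{GBN}, which is sharp even for binary sequences \cite{Vi}. It is computed in time $O(Kn^2)$ in \cite{PS}.

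The grid has unbounded treewidth, but it is planar. We combine checkpoints with the block decomposition and monotone search of Apostolico, Atallah, Larmore and McFaddin \cite{AALM}.

\begin{thm}
Suppose that an alignment polytope with linear gap costs has dimension at most $d$, where $d\ge2$, and has $\Phi$ flags. Let $\mu=\min(2\gamma_d,\gamma_d+1)$. Then its face lattice can be computed in time $\tO(n^2\Phi^{\mu/(\mu+1)})$. In the two-parameter scheme this is $\tO(n^2K^{4/7})$, which is always $\tO(n^{50/21})$.
\end{thm}

\begin{proof}
For each power of two $k\le n$, cut the grid along every $k$th row and column into $O((n/k)^2)$ blocks of \emph{scale} $k$. The \emph{entrances} of a block are the vertices on its left and top sides. Its \emph{exits} are those on its bottom and right sides. Order both from the bottom left corner to the top right corner. If an entrance $a$ can reach an exit $b$, let $P_{ab}$ be the Newton polytope of the paths from $a$ to $b$. It lies in $[0,O(k)]^p$ and has a translate inside $NP(f_\sigma)$.

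Fix $w$, and suppose that the entrances carry scores, possibly $-\infty$. \emph{Crossing} the block means finding the best resulting score at each exit, together with a lattice point attaining it. This needs only $O(k\log k)$ queries to the $P_{ab}$. Discard the exits that no entrance of finite score reaches. Take the median exit $b$ and scan the entrances for an optimal one $a$. Suppose that an exit $b'<b$ has an optimal entrance $a'>a$. By planarity, optimal paths $a\to b$ and $a'\to b'$ share a vertex. Exchanging their tails preserves the sum of the two scores, so $a$ is optimal for $b'$ too. The case $b'>b$ is symmetric. We can thus split the entrances at $a$ and recurse on the two halves of the exits.

A path first meets a block at an entrance, which is either its starting point or an exit of a block earlier in row order. So, starting from an entrance $a$ of a block of scale $k>1$, we may cross its at most four sub-blocks in row order. This direct evaluation answers the query $w$ for all the $P_{ab}$ with the given $a$, and it uses $\tO(k)$ queries at scale $k/2$. At scale $1$, direct evaluation is immediate.

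We keep checkpoint tables at all scales $k\le m$, in one of two ways. With one table for each $P_{ab}$, Proposition \ref{check} and (\ref{box}) allow $\tO(k^{2+\gamma_d})$ direct evaluations per block. Alternatively, keep one table for each Minkowski sum $\sum_bP_{ab}$, and store every answer together with its summands. The checkpoint procedure returns a stored answer, and a sum is optimal only if every summand is. So this table also answers a query to $P_{ab}$ in time $\tO(1)$, apart from direct evaluations. The sum lies in $[0,O(k^2)]^p$ and is parallel to the affine hull of $NP(f_\sigma)$. This allows $\tO(k^{1+2\gamma_d})$ direct evaluations per block.

The better choice costs $\tO(k^{2+\mu})$ per block, hence $\tO(n^2m^\mu)$ over all scales. A query to $NP(f_\sigma)$ crosses the blocks of scale $m$ in row order, at a further cost $\tO(n^2/m)$. Proposition \ref{wrap} makes $Q=\tO(\Phi)$ queries. Take $m$ of order $\min(n,Q^{1/(\mu+1)})$, guessing $Q$ by doubling. Since $\Phi^{1/(\mu+1)}=O(n)$ by (\ref{box}), the stated bound follows. For $d=2$ we have $\mu=4/3$ and $\Phi\le2K$.
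\end{proof}

\section{Sampled and Specialized Parameters}

The Monte Carlo computation proposed in \cite[\S5]{PS} needs the optimal explanation at each of $Q$ sampled parameter vectors. Separate Viterbi runs take time of order $nQ$. Applied to the recursion in Theorem \ref{main}, Proposition \ref{many} finds optimal exponent vectors for all samples in time $\tO(Q+nQ^{1-1/\gamma})$, provided their logarithms are given to $O(\log n)$ bits. The polytope need not be computed first.

A second situation in \cite[\S5]{PS} is that only $r$ parameters vary while many others have fixed values. The explanations are then the vertices of a regular subdivision. There are $O(n^r)$ of them; see \cite{MW} for recent bounds of this type and related query structures. We allow the fixed weights to differ from one factor to the next.

\begin{thm}
Fix $r\ge1$ and a base $\zeta>1$. Consider a model of size $n$ with bounded treewidth and boundedly many states. Suppose that each non-zero value of a factor is $\zeta^z$ times a monomial of bounded degree in $s_1,\ldots,s_r$, where $z$ is an integer of $O(\log n)$ bits. Then all explanations can be listed in time $\tO(n^r)$, and this exponent is optimal.
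\end{thm}

\begin{proof}
Rescale the factors so that all $z$ are non-negative, and treat $\zeta$ as one more variable. The explanations are the upper vertices of the resulting Newton polytope in $\R^{r+1}$, and they can be read off from its flags. By Propositions \ref{wrap} and \ref{many}, it suffices to show that the recursion in Theorem \ref{main} now has exponent $r$.

Let $\pi$ forget the last coordinate. Let $\nu$ denote the normalized volume of a lattice polytope in its own affine hull, with $\nu=1$ for a point. A facet of a lattice simplex has normalized volume at most that of the simplex. By triangulating, we see that the facets of a lattice polytope $\pi P$ have total normalized volume at most $(r+1)\nu(\pi P)$.

If $\pi$ is injective on $P$, the facets of $P$ project onto those of $\pi P$. Otherwise the projections of the upper facets tile $\pi P$, as do those of the lower facets, and the remaining facets project onto distinct facets of $\pi P$. In both cases $\sum_G\nu(\pi G)\le(r+3)\nu(\pi P)$, where $G$ runs over the facets of $P$. Induction on dimension gives $\Phi(P)=O(\nu(\pi P))$. At node $t$ we have $\pi P\subset[0,O(n_t)]^r$, so $\Phi(P)=O(n_t^r)$.

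For optimality, the polynomial $\prod_{i=1}^r\prod_{j=1}^m(1+\zeta^js_i)$ comes from a model of size $O(m)$ and has $(m+1)^r$ explanations.
\end{proof}

\section{Summary}

Storing intermediate polytopes as tables of checkpoints has the following consequences:
\begin{itemize}
\item For models of bounded treewidth, the worst-case time of parametric inference matches the worst-case size of its input and output, up to logarithmic factors.
\item For the CpG island model, both the number of explanations and the time to list them have exponent $16/5$.
\item Parametric alignment with linear gap costs is polynomially cheaper, in the worst case, than one alignment per vertex.
\item Models with many fixed weights and $r$ free parameters can be solved in time $\tO(n^r)$.
\end{itemize}

These are asymptotic results. The constants and logarithmic powers in Proposition \ref{check} grow quickly with the number of parameters, and we have not implemented the method. We do not claim that the exponent $50/21$ is optimal, and the planarity argument behind it does not cover affine gap costs. We also leave open the exact number of explanations for the fully parameterized HMM with three or more hidden states.

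\end{document}
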